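# Predictive Dominance in Large Samples and Rényi Divergences up to Order Two

Claude

*Autonomous unpublished manuscript*

## Summary

Two sources of data on the same parameter are compared by what they allow us to predict. One sample dominates another if every predictive density based on the second is matched by one based on the first, in Kullback–Leibler risk, at every parameter value and with no error term. Observations from both sources take finitely many values, each with positive probability.

The main result concerns smooth models with a compact parameter space. The future observations also have finitely many values with positive probabilities, and both they and the first source identify the parameter with nonsingular Fisher information. It is proved that $n$ observations from the first source dominate $\lfloor rn\rfloor$ observations from the second for all large $n$ if $r<\rho$, and fail to do so if $r>\rho$. Here $\rho$ is the infimum of the ratio of the Rényi divergences of the two sources, over all pairs of parameter values and all orders in $(0,2]$. It depends neither on the law of the future observations nor on their number.

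For a finite parameter space identified by the first source, the threshold for dominance in all prediction problems simultaneously is also determined. This gives the large-sample form of the less noisy order.

## 1. Introduction

An *experiment* $H=(H_\theta)_{\theta\in\Theta}$ is a family of strictly positive probability densities on a finite set. We write $E^aF^b$ for the experiment consisting of $a$ observations from $E$ and $b$ observations from $F$, all independent given $\theta$.

A *task* is a family of densities $p(z,y|\theta)$ on a finite set. Here $y$ is to be predicted, and $z$ is an auxiliary observation, which may be absent and may be dependent on $y$. The outcome $x$ of the experiment is independent of $(z,y)$ given $\theta$. A predictive density $q(y;x,z)$ has risk

$$R(\theta,q)=\sum_{x,z,y}H_\theta(x)\,p(z,y|\theta)\log\frac{p(y|z,\theta)}{q(y;x,z)}.\tag{1}$$

We say that $H$ *dominates* $H'$ for the task if, for every $q'$ based on $H'$, there is a $q$ based on $H$ with $R(\theta,q)\le R(\theta,q')$ for all $\theta$.

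Komaki (2011) proved two theorems on this risk for compact submodels of a multinomial model. Every predictive density is matched at all $\theta$ by a limit of Bayesian predictive densities. The minimax risk is the maximum of the conditional mutual information between $\theta$ and $y$ given the data, and the maximizers are called latent information priors. He observed that these priors change greatly with the amounts of past and future data.

Those theorems tell us how to use given data. We ask which data are better, and whether the answer is equally sensitive to what is predicted. Let

$$D_\alpha(P\|P')=\frac1{\alpha-1}\log\sum P^\alpha P'^{\,1-\alpha}$$

be the Rényi divergence, with $D_1=D$ the Kullback–Leibler divergence. Define

$$\rho=\rho(E,F)=\inf_{\theta\ne\theta'}\ \inf_{0<\alpha\le2}\ \frac{D_\alpha(E_\theta\|E_{\theta'})}{D_\alpha(F_\theta\|F_{\theta'})},\tag{2}$$

where a positive number divided by zero is $\infty$.

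Our main result, Theorem 2, concerns future observations from a third experiment $U$. Under smoothness and identifiability assumptions, $E^n$ dominates $F^{\lfloor rn\rfloor}$ for all large $n$ when $r<\rho$, and does not when $r>\rho$. In the first case, one bound on $n$ serves for all numbers of future observations. The parameter may be continuous, and dominance can hold although no sample size allows $F^{\lfloor rn\rfloor}$ to be simulated from $E^n$ once $\lfloor rn\rfloor>n$.

Theorem 3 concerns a finite parameter space and dominance for all tasks at once. Its threshold involves one more family of divergences, each depending on several parameter values, and it can be strictly smaller than $\rho$.

Comparison for all loss functions goes back to Blackwell (1953); see Torgersen (1991). In large samples, Moscarini and Smith (2002) ranked experiments for a fixed prior and a fixed finite decision problem by Chernoff information. Mu, Pomatto, Strack and Tamuz (2021) showed that Blackwell dominance for two parameter values is generically decided by the Rényi divergences of all orders. Farooq, Fritz, Haapasalo and Tomamichel (2024) treated finitely many parameter values by multivariate Rényi divergences, and Haapasalo (2026) extended this to continuous sample spaces. Li and Liu (2026) studied sequential sampling. The large-sample Blackwell theorems are the closest predecessors of ours. They require a finite parameter space, and they demand more than prediction needs.

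Dominance for all tasks is the less noisy order of Körner and Marton (1977). Makur and Polyanskiy (2018) characterized that order by $\chi^2$-divergences between mixtures. We know of no earlier determination of its threshold for repeated observations on one parameter.

In the theory of predictive densities, Aslan (2006) and Komaki (2012, 2015) obtained risk expansions for smooth priors. Such expansions cannot decide dominance, because the priors that decide it vary with $n$ and may have exponentially small weights.

Section 2 expresses dominance by conditional mutual information. Sections 3 and 4 prove the two threshold theorems. Section 5 contains examples and discussions.

## 2. Dominance and conditional mutual information

This section collects essentially known facts in the form we need. Part 1) of Theorem 1 is the usual separation argument of decision theory. Part 2) is a form of the characterization by Makur and Polyanskiy (2018).

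Priors have finite support throughout. For a task and a prior $\pi$, put $I_H(\pi)=I(\theta;y\,|\,x,z)$. This is the minimum of $\int R(\theta,q)\,d\pi$, attained by the Bayesian predictive density (Aitchison, 1975).

For a nonzero finite measure $\pi$ with finite support and a real function $f$, put

$$V_H(\pi,f)=\min_b\int\sum_xH_\theta(x)\{f(\theta)-b(x)\}^2d\pi=\int f^2d\pi-\sum_x\frac{\{\int fH_\theta(x)\,d\pi\}^2}{\int H_\theta(x)\,d\pi}.\tag{3}$$

Set $V_H(0,f)=0$.

**Lemma 1.** Put $u(\theta)=p(y|z,\theta)$ and $d\pi_{z,y,t}=(u+t)\,p(z|\theta)\,d\pi$. Then

$$I_H(\pi)=\sum_{z,y}\int_0^\infty V_H\Bigl(\pi_{z,y,t},\frac u{u+t}\Bigr)\frac{dt}t.\tag{4}$$

*Proof.* Fix $(x,z,y)$. Let $d\nu=H_\theta(x)p(z|\theta)d\pi$, and let $\bar u$ be the mean of $u$ under the normalized measure. This triple contributes $\int(u\log u-\bar u\log\bar u)\,d\nu$ to $I_H(\pi)$. Now use

$$u\log u=\int_0^\infty\Bigl(\frac u{1+t}-\frac u{u+t}\Bigr)dt$$

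and

$$\min_b\int(u+t)\Bigl(\frac u{u+t}-b\Bigr)^2d\nu=t\int\Bigl(\frac{\bar u}{\bar u+t}-\frac u{u+t}\Bigr)d\nu.\qquad\Box$$

**Theorem 1.**

1) $H$ dominates $H'$ for a task if and only if $I_H(\pi)\le I_{H'}(\pi)$ for every prior $\pi$.

2) $H$ dominates $H'$ for all tasks if and only if $V_H(\pi,f)\le V_{H'}(\pi,f)$ for all $\pi$ and $f$.

*Proof.* 1) For necessity, take $q'$ to be Bayesian.

For sufficiency, fix $q'$ and a finite set $\Theta_0$ on which its risk is finite. Let $\mathcal S$ be the set of vectors $v\in\mathbb R^{\Theta_0}$ such that $R(\theta,q)\le v_\theta$ on $\Theta_0$ for some $q$ based on $H$. The predictive densities form a compact convex set on which the risk is convex and lower semicontinuous. Hence $\mathcal S$ is closed and convex. It is also nonempty and stable under increase of coordinates.

If $R(\cdot,q')\notin\mathcal S$, separation gives a prior on $\Theta_0$ with

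$$I_{H'}(\pi)\le\int R(\theta,q')\,d\pi<\inf_{v\in\mathcal S}\int v\,d\pi\le I_H(\pi).$$

The last inequality follows by mixing the Bayesian predictive density with a small multiple of the uniform density. This is a contradiction. Thus the compact sets $\{q:R(\theta,q)\le R(\theta,q')\}$ have the finite intersection property, and so they have a common element.

2) Sufficiency follows from 1) and (4). For necessity, omit $z$ and take a binary $y$ with $p(1|\theta)=1/2+\varepsilon f(\theta)$ on the support of $\pi$. Then $I_H(\pi)=2\varepsilon^2V_H(\pi,f)+o(\varepsilon^2)$. $\Box$

Suppose that $\Theta$ is compact and the densities are continuous. By the two theorems of Komaki (2011), the dominating predictive density can then be taken to be a limit of Bayesian predictive densities, and dominance orders the maximal latent information of the two experiments.

## 3. Dominance for a given future observable

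We make the following assumptions on the experiments $E$, $F$ and $U$.

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is either finite or the closure of a bounded open set. In the second case, $E$, $F$ and $U$ extend to $C^2$ families of positive densities on a neighborhood of $\Theta$.

**Assumption 2.** The maps $\theta\mapsto E_\theta$ and $\theta\mapsto U_\theta$ are injective, and $F$ is not constant. In the second case of Assumption 1, the Fisher information matrices of $E$ and $U$ are nonsingular on $\Theta$.

The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $n$ or on the prior. We write $A\lesssim B$ for $A\le n^KB$, and $A\asymp B$ for $cB\le A\le KB$. We abbreviate $H_{\theta_j}$ to $H_j$.

By compactness, $E$ and $U$ are bi-Lipschitz and $F$ is Lipschitz. The function $(\alpha-1)D_\alpha$ vanishes at $0$ and $1$, and its second derivative is a variance of the log-likelihood ratio. Hence, for $0<\alpha\le2$,

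$$D_\alpha(E_\theta\|E_{\theta'})\asymp\alpha|\theta-\theta'|^2,\qquad D_\alpha(F_\theta\|F_{\theta'})\le K\alpha|\theta-\theta'|^2.\tag{5}$$

Thus $0<\rho<\infty$. In the continuous case, letting $\theta'\to\theta$ in (2) shows that the Fisher information matrices satisfy $\rho J_F\le J_E$ at interior points. By continuity this holds on $\Theta$.

The proof of Theorem 2 replaces the observations from $F$ by observations from $E$ one block at a time, as in Lindeberg's method. A replacement is favorable when the posterior given the other observations is concentrated near at most two points (Lemma 4). The loss from all other posteriors is exponentially smaller than the total gain (Lemma 5). We begin with two large deviation lemmas.

Let $H=E^aF^b$ with $a+b\le Kn$. A *type* is a pair $\tau=(\tau_E,\tau_F)$ of probability vectors on the two sample spaces. Put

$$d_H(\tau,\theta)=aD(\tau_E\|E_\theta)+bD(\tau_F\|F_\theta).$$

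A type is *realizable* if the counts $a\tau_E$ and $b\tau_F$ are integers. There are at most $n^K$ realizable types, and each has probability $\exp\{-d_H(\tau,\theta)+O(\log n)\}$ (Csiszár and Körner, 2011, Chapter 2). We round every type to a realizable one by changing each count by at most one. This changes $d_H$ by $O(\log n)$, uniformly in $\theta$.

**Lemma 2.** Take a fixed number of points $\theta_j$ and weights $w_j>0$. For $\sum\alpha_j=1$, put

$$\ell_j(\tau)=\log w_j-d_H(\tau,\theta_j),\qquad\Phi_H(\alpha)=\log\sum_x\prod_j\{w_jH_j(x)\}^{\alpha_j}.$$

Then

$$\Phi_H(\alpha)=\max_\tau\sum_j\alpha_j\ell_j(\tau).\tag{6}$$

If $\mathcal A$ is a fixed compact convex set of such vectors, then, uniformly in the points and the weights,

$$\min_{\mathcal A}\Phi_H=\max_\tau\min_{\alpha\in\mathcal A}\sum_j\alpha_j\ell_j(\tau)=\log\sum_x\min_{\alpha\in\mathcal A}\prod_j\{w_jH_j(x)\}^{\alpha_j}+O(\log n).\tag{7}$$

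*Proof.* Let $P_\alpha$ be the density proportional to $\prod E_j^{\alpha_j}$. Then

$$\sum_j\alpha_jD(\tau_E\|E_j)=D(\tau_E\|P_\alpha)-\log\sum\prod_jE_j^{\alpha_j},$$

and the same identity holds for $F$. This proves (6) and shows that $\sum\alpha_j\ell_j$ is concave in $\tau$. The first equality in (7) is the minimax theorem. The second follows by grouping the outcomes by type. $\Box$

The second derivative of $\Phi_H$ in a direction of bounded length is the variance of a sum of $O(n)$ bounded independent variables. We shall use it with the following consequence of Taylor's formula. If $0\le\varphi''\le Kn$ on $[0,1]$ and $s$ minimizes $\varphi$ there, then

$$\varphi(s)\le\varphi(0)-cn\quad\Longrightarrow\quad s\ge\min\{1,(2c/K)^{1/2}\}.\tag{8}$$

For two points $\theta_0,\theta_1$ with positive weights $w_0,w_1$, define

$$O_H=\sum_x\min(w_0H_0,w_1H_1),\qquad\Gamma_H=\sum_x\frac{H_1^2}{w_0H_0+w_1H_1},\qquad v_H=\sum_x\frac{w_0w_1H_0H_1}{w_0H_0+w_1H_1}.$$

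For the corresponding two-point measure $\pi$,

$$V_H(\pi,f)=\{f(\theta_1)-f(\theta_0)\}^2v_H,\qquad \tfrac12O_H\le v_H\le O_H,\qquad v_H=w_1-w_1^2\Gamma_H.\tag{9}$$

**Lemma 3.** Let $0<r<\rho$, $\delta>0$ and $m=\lfloor rn\rfloor$. Put

$$s^*(\theta_1,\theta_0)=\tfrac12\{D(E_1\|E_0)+rD(F_1\|F_0)\}.$$

The following hold for all large $n$, uniformly over $|\theta_1-\theta_0|\ge\delta$ and $w_1/w_0=e^{-ns}$.

1) If $0\le s\le s^*$, then $O_{E^n}\le e^{-cn}O_{F^m}$.

2) If $s\ge s^*$, then $\Gamma_{F^m}\le e^{-cn}\Gamma_{E^n}$.

*Proof.* We may take $w_0=1$. Put

$$\varphi_E(\alpha)=-s\alpha+(\alpha-1)D_\alpha(E_1\|E_0),\qquad\varphi_F(\alpha)=-s\alpha+r(\alpha-1)D_\alpha(F_1\|F_0).\tag{10}$$

By (7), for either experiment,

$$\log O=n\min_{[0,1]}\varphi+O(\log n),\qquad\log(w_1^2\Gamma)=n\min_{[1,2]}\varphi+O(\log n).\tag{11}$$

The two functions agree at $0$ and $1$. We have $\varphi_E<\varphi_F$ on $(0,1)$ and $\varphi_E>\varphi_F$ on $(1,2]$.

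In case 1), $\varphi_E'(1)>0$ and $\varphi_E(1)\le\varphi_E(0)$. So the minimum of $\varphi_E$ on $[0,1]$ is below both endpoint values, and is strictly less than that of $\varphi_F$. In case 2), $\varphi_F'(1)<0$, so the minimum of $\varphi_F$ on $[1,2]$ is strictly less than that of $\varphi_E$.

For bounded $s$, these gaps are uniform by compactness. For large $s$, both minima on $[1,2]$ are attained at $2$, where the gap is uniform by (2) and (5). $\Box$

For a prior $\nu$, let $g_H(\nu)=I(x;y)$, where $x\sim H_\theta$ and $y\sim U_\theta$. Let $\sigma^2(\nu)$ be the trace of the covariance matrix of $\theta$. Let $\beta_\eta(\nu)$ be the smallest mass that $\nu$ leaves outside two closed balls of radius $\eta$ with centers in $\Theta$.

**Lemma 4.** Let $0<r<\rho$. There are integers $N,N'$ with $r<N'/N<\rho$, and a number $\eta>0$, such that every prior $\nu$ satisfies

$$g_{E^N}(\nu)\ge c\,\sigma^4(\nu),\tag{12}$$

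$$g_{E^N}(\nu)-g_{F^{N'}}(\nu)\ge c\,\sigma^4(\nu)-K\beta_\eta(\nu)^2.\tag{13}$$

*Proof.* Fix integers with $r<N_0'/N_0<\rho$. We take $(N,N')$ to be a large multiple of $(N_0,N_0')$. If $\Theta$ is finite, the terms below that contain gradients are omitted.

*Step 1. For large $N$, we have $g_{E^N}>g_{F^{N'}}$ at every prior with exactly two atoms.*

We have $g_H=I(\theta;y)-I(\theta;y|x)$. By (4), (9) and the injectivity of $U$, it suffices to show that $v_{E^N}<v_{F^{N'}}$ for all distinct points and all positive weights.

For weights $(1-p,p)$,

$$v_H=p(1-p)-p^2(1-p)^2\sum_x\frac{(H_1-H_0)^2}{(1-p)H_0+pH_1}.$$

For $H=E^{N_0}$ or $F^{N_0'}$, the last sum is $\{1+O(|\theta_1-\theta_0|)\}D_2(H_1\|H_0)$, uniformly in $p$. Hence there is $\delta>0$ such that $v_{E^{N_0}}<v_{F^{N_0'}}$ whenever $0<|\theta_1-\theta_0|<\delta$. Conditioning on further observations only changes the weights. Replacing one block at a time therefore gives the same inequality for every multiple of $(N_0,N_0')$.

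For $|\theta_1-\theta_0|\ge\delta$, label the points so that $w_1\le w_0$. Then apply Lemma 3 with $n=N$ and ratio $N'/N$, and use (9).

*Step 2. For large $N$ and all $\theta_1\ne\theta_0$, the form $Q_{E^N}-Q_{F^{N'}}$ is positive definite, where*

$$Q_H(v,u)=\sum_x\frac{\{v\cdot\nabla H_0+u(H_1-H_0)\}^2}{H_0},\qquad(v,u)\in\mathbb R^d\times\mathbb R.$$

The constants in this step are independent of $N$. Put $h=\theta_1-\theta_0$, $\tilde v=v+uh$ and $\psi(t)=e^t-1-t$. Expanding the square gives

$$Q_{E^N}=NQ_E+u^2\{\psi(ND_2(E_1\|E_0))+O(N|h|^4)\}.$$

Taylor's formula gives

$$Q_E=\tilde v^\top J_E\tilde v+O(|\tilde v||u||h|^2+u^2|h|^4).$$

The same formulas hold for $F$. We have $NJ_E-N'J_F\ge cN$ as matrices, and

$$ND_2(E_1\|E_0)-N'D_2(F_1\|F_0)\ge cN|h|^2.$$

Also $\psi(t)-\psi(t')\ge(t-t')^2/2$ for $t\ge t'\ge0$. Consequently

$$Q_{E^N}-Q_{F^{N'}}\ge cN|\tilde v|^2+(cN^2-KN)u^2|h|^4,$$

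which proves the claim. For finite $\Theta$, the claim follows directly from $Q_H=u^2(e^{D_2(H_1\|H_0)}-1)$.

*Step 3. Proof of (12).*

There is a $C^1$ map taking $E_\theta$ to $U_\theta$, because $\Theta$ is finite or $E$ embeds a neighborhood of $\Theta$. Approximate it in $C^1$ on the simplex by a polynomial map $P$, so closely that the increments of $P(E_\theta)-U_\theta$ have at most half the length of those of $U_\theta$. Then

$$\sum_y\operatorname{Cov}_\nu\{P_y(E_\theta),U_\theta(y)\}\ge\tfrac12\sum_y\operatorname{Var}_\nu U_\theta(y)\ge c\,\sigma^2(\nu).$$

Now fix $N\ge\deg P$ large enough for Steps 1 and 2. Each $P_y(E_\theta)$ is the mean of a statistic of $E^N$. So the left side is at most a constant times the total variation distance between the law of $(x,y)$ and the product of its marginals. Pinsker's inequality gives (12).

*Step 4. Proof of (13).*

The joint density of $(x,y)$ differs from the product of its marginals by $\operatorname{Cov}_\nu\{H_\theta(x),U_\theta(y)\}=O(\sigma^2)$. Hence $g_{F^{N'}}\le K\sigma^4$. It therefore suffices to find an integer $j$ such that

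$$\beta_{1/j}\le\sigma^2/j\quad\Longrightarrow\quad g_{E^N}-g_{F^{N'}}\ge\sigma^4/j.$$

Indeed, when the premise fails, $\sigma^4\le j^2\beta_{1/j}^2$, and (13) holds with $\eta=1/j$ and a large $K$.

Suppose that $\nu_j$ violates the implication for each $j$. Then $\sigma_j=\sigma(\nu_j)>0$. Along a subsequence, the centers of the two balls converge, and $\nu_j$ converges weakly to a measure with at most two atoms. Two atoms are excluded by Step 1 and continuity. So the limit is a point mass at some $\theta_0$.

Split $\nu_j$ into three parts:

- a part whose support shrinks to $\theta_0$, with covariance matrix $\Sigma_j$ after normalization;
- a part of mass $p_j\to0$ whose support shrinks to a point $\theta_1\ne\theta_0$;
- a remainder of mass $o(\sigma_j^2)$.

If both centers tend to $\theta_0$, we take $p_j=0$ and any $\theta_1\neq\theta_0$.

Write a covariance as half the double integral of a product of increments. For $C^1$ functions $f$ and $f^*$, this gives

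$$\operatorname{Cov}_{\nu_j}(f,f^*)=\nabla f_0^\top\Sigma_j\nabla f^*_0+p_j(f_1-f_0)(f_1^*-f_0^*)+o(\operatorname{tr}\Sigma_j+p_j+\sigma_j^2).$$

In particular, $\sigma_j^2\sim\operatorname{tr}\Sigma_j+p_j|\theta_1-\theta_0|^2$. Along a further subsequence, $(\Sigma_j,p_j)/\sigma_j^2\to(\Sigma,p)\ne(0,0)$. The second-order expansion of the mutual information yields

$$\frac{g_H(\nu_j)}{\sigma_j^4}\to\sum_y\frac{Q_H\bigl(\Sigma\nabla U_0(y),\ p\{U_1(y)-U_0(y)\}\bigr)}{2U_0(y)}$$

for $H=E^N$ and $H=F^{N'}$. By Assumption 2, the arguments of $Q_H$ do not vanish for all $y$. Step 2 shows that $(g_{E^N}-g_{F^{N'}})/\sigma_j^4$ has a positive limit, which is a contradiction. $\Box$

We now describe the replacements. Fix $N,N',\eta$ as in Lemma 4, and choose $\kappa>0$ with $rN/N'+2\kappa N<1$. Put $j_0=\lceil rn/N'\rceil$ and $j_1=\lfloor\kappa n\rfloor$. Starting from $F^{j_0N'}$, perform the following $T=j_0+2j_1$ steps in order:

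- add a block $E^N$, $j_1$ times;
- exchange a block $F^{N'}$ for a block $E^N$, $j_0$ times;
- add a block $E^N$, $j_1$ times.

The result is $E^{TN}$, and $TN\le n$ for large $n$.

Let $H^{(t)}$ consist of the observations present both before and after step $t$. If $t$ is an exchange step, $H^{(t)}$ contains at least $cn$ observations from $E$. Since $N'D_\alpha(F)\le ND_\alpha(E)$, it also satisfies

$$D_\alpha(H^{(1)})+cnD_\alpha(E)\le D_\alpha(H^{(t)})\le D_\alpha(H^{(T)})-cnD_\alpha(E)\tag{14}$$

for $0<\alpha\le2$. Here all divergences are taken between the same two parameter values.

Given a prior $\pi$, let $A(\tau)$ be the marginal probability of a realizable type $\tau$ of $H^{(t)}$, and let $\nu_\tau$ be the posterior. Define

$$S_t=\sum_\tau A(\tau)\,\sigma^4(\nu_\tau),\qquad Z_t=\sum_\tau A(\tau)\,\beta_\eta(\nu_\tau)^2,\qquad L=\max_{1\le t\le T}S_t.$$

**Lemma 5.** There is $\varepsilon>0$ such that, for all large $n$, we have $Z_t\le e^{-\varepsilon n}L$ for every prior and every exchange step $t$.

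*Proof.* We may assume that $\pi$ is not a point mass, so that $L>0$. The constants $c$ and $c_0$ below do not depend on $\varepsilon$, which is chosen small in comparison with them.

A *patch* is a nonempty subset $B$ of the support of $\pi$ with diameter at most $2/n$. Choose $\theta_B\in B$. A *state* is a pair $(t,\tau)$ of a step and a type. Put

$$\ell_B(t,\tau)=\log\pi(B)-d_{H^{(t)}}(\tau,\theta_B).$$

At each state, let $A$ and $\nu$ be the marginal probability and the posterior of the rounded type. Log-likelihoods vary by $O(1)$ within a patch. Hence

$$A\,\nu(B)=\exp\{\ell_B+O(\log n)\},\qquad A\,\sigma^4(\nu)\le L.\tag{15}$$

Call a state *high for $B$* if $\ell_B\ge\log L+\varepsilon n$.

*Step 1. If $B$ has a high state, there is a point $\zeta_B$ such that*

$$\int|\theta-\zeta_B|^2d\nu\le e^{-\varepsilon n/3}\quad\text{at every state that is high for }B.\tag{16}$$

The central type $(E_{\theta_B},F_{\theta_B})$ gives $\ell_B$ its largest value $\log\pi(B)$ at every step. Thus all central states are high. By concavity of $\ell_B$, the segment from a high state to the central state at the same step is high. Any two high states are therefore joined by a chain of $O(n)$ high states in which successive counts differ by $O(1)$.

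By (15), $\sigma^4(\nu)\lesssim e^{-\varepsilon n}$ along the chain. Successive posteriors have a bounded density ratio, so their means differ by at most $K\sigma(\nu)$. Thus the posterior means at any two high states differ by $\lesssim e^{-\varepsilon n/4}$. Taking one of them as $\zeta_B$ proves (16).

*Step 2. A violation of the lemma produces two patches of large prior mass.*

Suppose that $Z_t>e^{-\varepsilon n}L$ at an exchange step. Then some realizable state $\omega=(t,\tau)$ has $A\beta_\eta(\nu)^2\gtrsim e^{-\varepsilon n}L$.

Partition the support of $\pi$ into $O(n^d)$ patches. Choose three of them successively. Each has the largest posterior mass among those that meet the complement of the $\eta$-balls about the points already chosen. All three have posterior mass $\gtrsim\beta_\eta(\nu)$, and their chosen points are at least $\eta/2$ apart.

If $B$ is one of the three and $C$ is any patch, (15) gives

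$$\ell_B(\omega)\ge\log L-2\varepsilon n,\qquad2\ell_B(\omega)-\ell_C(\omega)\ge\log L-2\varepsilon n.\tag{17}$$

Since $E$ is bi-Lipschitz, at least two of the three points have $|E_\theta-\tau_E|\ge c$. Call their patches $B$ and $B'$. The experiment $H^{(t)}$ contains $cn$ observations from $E$, so $d_{H^{(t)}}(\tau,\theta)\ge cn$ at both points. For small $\varepsilon$, (17) now gives

$$\log\pi(B),\ \log\pi(B')\ \ge\ \log L+\varepsilon n+c_0n.\tag{18}$$

*Step 3. Some state is high for both $B$ and $B'$.*

Let $\Phi_H(\alpha)$ be the function of Lemma 2 for the points $\theta_B,\theta_{B'}$, the weights $\pi(B),\pi(B')$ and the exponents $(\alpha,1-\alpha)$. If no state at the first step is high for both patches, (7) gives

$$\min_{[0,1]}\Phi_{H^{(1)}}<\log L+\varepsilon n.$$

The endpoint values are bounded below by (18). By (8), applied from each endpoint, the minimizer $\alpha$ lies in $[c,1-c]$. Then (5) and the first inequality of (14) give

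$$\Phi_{H^{(t)}}(\alpha)<\log L+\varepsilon n-cn.$$

But (6) and (17) give $\Phi_{H^{(t)}}(\alpha)\ge\log L-2\varepsilon n$. This is impossible for small $\varepsilon$.

*Step 4. The contradiction.*

By Step 3 and (16), the points $\zeta_B$ and $\zeta_{B'}$ are exponentially close. After interchanging the patches if necessary, $|\theta_B-\zeta_B|\ge\eta/5$. Let $C$ be the set of support points within $1/n$ of $\zeta_B$. By (16), it is a patch, and $\nu(C)\ge1/2$ at every state that is high for $B$. Its distance from $B$ is at least $\eta/6$.

At a state that is high for $B$, we thus have $\sigma^2(\nu)\ge c\,\nu(B)$. By (15),

$$L\ge cA\nu(B)^2\gtrsim\exp(2\ell_B-\ell_C).$$

Consequently $\min(\ell_B,\,2\ell_B-\ell_C)<\log L+\varepsilon n$ at every state, high or not.

Now form $\Phi_H(\alpha)$ with $B,C$ in place of $B,B'$. By (7),

$$\min_{[1,2]}\Phi_{H^{(T)}}<\log L+\varepsilon n.$$

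Its value at $1$ is $\log\pi(B)$. By (18) and (8), the minimizer satisfies $\alpha\ge1+c$. Then (5) and the second inequality of (14) give

$$\Phi_{H^{(t)}}(\alpha)<\log L+\varepsilon n-cn.$$

On the other hand, $\alpha\ell_B+(1-\alpha)\ell_C$ is a convex combination of the two quantities in (17). Hence (6) gives $\Phi_{H^{(t)}}(\alpha)\ge\log L-2\varepsilon n$. This is impossible for small $\varepsilon$. $\Box$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. Let $m=\lfloor rn\rfloor$, and let $y=(y_1,\dots,y_M)$ consist of $M$ independent observations from $U$.

1) If $0<r<\rho(E,F)$, there is $n_0$ such that $E^n$ dominates $F^m$ for the prediction of $y$ whenever $n\ge n_0$. The same $n_0$ serves for every $M$ and every auxiliary observation $z$ that is independent of $y$ given $\theta$.

2) If $r>\rho(E,F)$, $M$ is fixed and there is no auxiliary observation, then $E^n$ fails to dominate $F^m$ for all large $n$.

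*Proof.* 1) First let $M=1$ and omit $z$. By the chain rule, adjoining an experiment $H$ to $H^{(t)}$ reduces the conditional mutual information by $\sum_\tau A(\tau)g_H(\nu_\tau)$. In particular, adding observations never increases it. Summing over the $T$ steps and using Lemmas 4 and 5, we obtain

$$I_{F^m}(\pi)-I_{E^n}(\pi)\ \ge\ c\sum_{t=1}^TS_t-K\sum_{t\ \mathrm{exchange}}Z_t\ \ge\ (c-Kne^{-\varepsilon n})L\ \ge\ 0$$

for every prior, once $n\ge n_0$.

In general,

$$I(\theta;y\,|\,x,z)=\sum_{j=1}^MI(\theta;y_j\,|\,x,z,y_1,\dots,y_{j-1}).$$

The $j$th term is an average of one-step quantities whose priors are the posteriors given $(z,y_1,\dots,y_{j-1})$. These priors and their weights are the same for both experiments. So the inequality holds for every $M$ and $z$, and Theorem 1 gives dominance.

2) Since $U^M$ also satisfies the assumptions, we may take $M=1$. By continuity in the order, there are $\theta_0\ne\theta_1$ and $\alpha\in(0,1)\cup(1,2)$ with

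$$D_\alpha(E_1\|E_0)<rD_\alpha(F_1\|F_0).$$

Use a prior on these points with odds $w_1/w_0=e^{-ns}$. Formulas (10) and (11) hold for all real $s$ and all $r>0$. Normalizing the weights does not affect the ratios below.

Let $\iota(p)$ be $I(\theta;y)$ when $\theta_1$ has mass $p$. Then $\iota(0)=\iota(1)=0$, and

$$-\iota''(p)=\sum_y\frac{(U_1-U_0)^2}{(1-p)U_0+pU_1}\asymp1.$$

The quantity $I_H$ is the mean of $\iota$ at the posterior probability of $\theta_1$. That probability has mean $w_1$ and variance $w_1^2(\Gamma_H-1)$. Hence

$$I_H\asymp O_H,\qquad\iota(w_1)-I_H\asymp w_1^2(\Gamma_H-1).$$

If $\alpha<1$, choose $s$ with $\varphi_E'(\alpha)=0$. Then $\min_{[0,1]}\varphi_E=\varphi_E(\alpha)>\varphi_F(\alpha)$, so $O_{E^n}/O_{F^m}\to\infty$.

If $\alpha>1$, choose $s$ with $\varphi_F'(\alpha)=0$. Then $\min_{[1,2]}\varphi_F=\varphi_F(\alpha)>\varphi_E(\alpha)$, so $\Gamma_{F^m}/\Gamma_{E^n}\to\infty$, while $\Gamma_{E^n}\ge1$.

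In both cases $I_{E^n}>I_{F^m}$ for large $n$. $\Box$

## 4. Dominance for all tasks

In this section $\Theta=\{1,\dots,k\}$, the densities $E_i$ are distinct, and $F$ is not constant. For $i\in\Theta$ and a probability vector $\lambda$ on $\Theta$, put

$$G_{i,\lambda}(H)=\log\sum_xH_i(x)^2\prod_jH_j(x)^{-\lambda_j}.$$

Up to normalization, these form a subfamily of the multivariate Rényi divergences of Farooq et al. (2024). Let $\delta_i$ be the point mass at $i$, and define

$$\rho^*=\min\Bigl\{\rho,\ \min_i\inf_{\lambda\ne\delta_i}\frac{G_{i,\lambda}(E)}{G_{i,\lambda}(F)}\Bigr\}.$$

By Jensen's inequality,

$$G_{i,\lambda}(E)\ge\sum_j\lambda_jD(E_i\|E_j)\ge c(1-\lambda_i).\tag{19}$$

Also $0\le G_{i,\lambda}(F)\le K(1-\lambda_i)$, so $\rho^*>0$. For $1<\alpha\le2$ and $\lambda=(2-\alpha)\delta_i+(\alpha-1)\delta_j$, we have $G_{i,\lambda}(H)=(\alpha-1)D_\alpha(H_i\|H_j)$. Thus $\rho^*=\rho$ when $k=2$.

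Fix $0<r<\rho^*$, put $m=\lfloor rn\rfloor$, and let $\pi$ be a prior with all $\pi_i>0$. For $H=E^n$ or $F^m$, write $H_i[\,\cdot\,]$ for expectation, and put

$$a(x)=\sum_j\pi_jH_j(x),\qquad\Gamma_i(H)=\sum_x\frac{H_i(x)^2}{a(x)}.$$

Say that $j\ne i$ *masks* $i$ if $\log(\pi_j/\pi_i)\ge ns^*(i,j)$, with $s^*$ as in Lemma 3.

**Lemma 6.** If some $j$ masks $i$, then, for large $n$,

$$\pi_i\Gamma_i(F^m)\le e^{-cn},\qquad\Gamma_i(F^m)\le e^{-cn}\Gamma_i(E^n).$$

*Proof.* Put $\Psi_H(\lambda)=G_{i,\lambda}(H)+\sum_l\lambda_l\log(\pi_i/\pi_l)$. Applying (7) to the vectors $2\delta_i-\lambda$ gives

$$\log\{\pi_i\Gamma_i(H)\}=\min_\lambda\Psi_H(\lambda)+O(\log n).$$

We have $\Psi_H(\delta_i)=0$. The derivative of $\Psi_{F^m}$ at $\delta_i$ toward $\delta_j$ is

$$mD(F_i\|F_j)-\log(\pi_j/\pi_i)\le-cn,$$

and the second derivative is at most $Kn$. Hence $\min\Psi_{F^m}\le-c_1n$ for some $c_1>0$. This is the first assertion.

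Let $\lambda$ minimize $\Psi_{E^n}$. If $\Psi_{E^n}(\lambda)\ge-c_1n/2$, the second assertion follows. Otherwise, apply (8) to the segment from $\delta_i$ through $\lambda$ to the opposite face. It gives $1-\lambda_i\ge c$. Then (19) and $r<\rho^*$ give $\Psi_{F^m}(\lambda)\le\Psi_{E^n}(\lambda)-cn$. $\Box$

**Lemma 7.**

1) Let $b$ be a statistic of $H$, let $\mu_1,\dots,\mu_k$ be real numbers, and put $W=\sum_l\pi_lH_l[(b-\mu_l)^2]$. Then, for all $i$ and $j$,

$$(H_i[b]-\mu_j)^2\lesssim W\Bigl\{\Gamma_i(H)+\frac{e^{D(H_i\|H_j)}}{\pi_j}\Bigr\},\qquad\min_l\frac{e^{D(H_i\|H_l)}}{\pi_l}\lesssim\Gamma_i(H).\tag{20}$$

2) For $n\ge k$ and real numbers $\gamma_1,\dots,\gamma_k$, there is a statistic $b_1$ of $E^n$ with

$$E_i^n[b_1]=\gamma_i\quad\text{for all }i,\qquad\sum_i\pi_iE_i^n[b_1^2]\le K\sum_i\frac{\gamma_i^2}{\Gamma_i(E^n)}.$$

*Proof.* 1) We use a resampling argument of the Efron–Stein kind. Let $\tilde x$ be obtained from $x$ by setting one given coordinate to one given value. Single-observation probabilities are bounded below, so

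$$H_l[\{b(x)-b(\tilde x)\}^2]\le KH_l[(b-\mu_l)^2].$$

Summing with weights $\pi_l$ and applying the Cauchy–Schwarz inequality, we get

$$H_i[|b(x)-b(\tilde x)|]\le\{KW\Gamma_i(H)\}^{1/2}.$$

Replacing the coordinates one at a time by independent copies gives

$$H_i[|b-H_i[b]|]\lesssim\{W\Gamma_i(H)\}^{1/2}.$$

Let $\mathcal T$ be the set of outcomes whose type is the rounded single-observation density at $i$. Then $H_i(\mathcal T)\gtrsim1$, and $H_i/H_l=\exp\{D(H_i\|H_l)+O(1)\}$ on $\mathcal T$ for every $l$. The first inequality in (20) follows from

$$H_i(\mathcal T)\,|H_i[b]-\mu_j|\le H_i[|b-H_i[b]|]+H_i[1_{\mathcal T}(b-\mu_j)^2]^{1/2}.$$

The second follows by restricting the sum defining $\Gamma_i(H)$ to $\mathcal T$.

2) Split $x=(x',x'')$, where $x''$ consists of $k-1$ observations. For $j\ne i$, some function of one observation has mean $1$ under $E_i$ and mean $0$ under $E_j$. A product of such functions gives a fixed statistic $h_i(x'')$ with mean $1$ at $i$ and mean $0$ at every other parameter value.

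Let $H'=E^{n-k+1}$, and let $a'$ be its marginal density. Put

$$b_1(x)=\sum_i\gamma_i\,h_i(x'')\frac{H_i'(x')}{a'(x')\,\Gamma_i(H')}.$$

It has the required means, and its marginal second moment is at most $K\sum\gamma_i^2/\Gamma_i(H')$. Finally, $a(x)\ge ca'(x')$, so $\Gamma_i(E^n)\le K\Gamma_i(H')$. $\Box$

**Theorem 3.** Let $\Theta$ be finite, let the $E_i$ be distinct, and let $F$ be nonconstant.

1) If $0<r<\rho^*$, then, for all large $n$, $E^n$ dominates $F^{\lfloor rn\rfloor}$ for all tasks.

2) For any positive integers $n$ and $m$, if $E^n$ dominates $F^m$ for all tasks, then $m/n\le\rho^*$.

*Proof.* 1) Let $b'$ be a statistic of $F^m$, with means $\mu_i$ and average variance $W=\sum\pi_i\operatorname{Var}_i(b')$. We construct a statistic of $E^n$ with the same means and no larger average variance. This gives $V_{E^n}(\pi,f)\le V_{F^m}(\pi,f)$ for every $f$. Priors with zero weights follow by continuity, and Theorem 1 then applies.

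Let $b_0(x)=\mu_l$, where $l$ maximizes $\pi_lE_l^n(x)$. Put $O_{ij}(H)=\sum_x\min(\pi_iH_i,\pi_jH_j)$. Then

$$W_0:=\sum_i\pi_iE_i^n[(b_0-\mu_i)^2]\le\sum_{i\ne j}O_{ij}(E^n)(\mu_i-\mu_j)^2.$$

Consider a pair with $\pi_i\le\pi_j$. If $j$ does not mask $i$, Lemma 3 gives $O_{ij}(E^n)\le e^{-cn}O_{ij}(F^m)$. Moreover $O_{ij}(F^m)(\mu_i-\mu_j)^2\le2W$, because

$$(\mu_i-\mu_j)^2\le2(b'-\mu_i)^2+2(b'-\mu_j)^2.$$

If $j$ masks $i$, we use $O_{ij}(E^n)\le\pi_i$. By (20) and Lemma 6,

$$\pi_i(\mu_i-\mu_j)^2\lesssim W\Bigl\{\pi_i\Gamma_i(F^m)+\frac{\pi_i}{\pi_j}e^{mD(F_i\|F_j)}\Bigr\}\lesssim e^{-cn}W.$$

Hence $W_0\le e^{-cn}W$ for large $n$.

It remains to remove the bias $\gamma_i=\mu_i-E_i^n[b_0]$. Given $i$, let $j$ minimize $e^{nD(E_i\|E_j)}/\pi_j$. The two inequalities in (20), applied to $b_0$, give

$$(E_i^n[b_0]-\mu_j)^2\lesssim W_0\,\Gamma_i(E^n).$$

If $j\ne i$, then $\log(\pi_j/\pi_i)\ge nD(E_i\|E_j)$, so $j$ masks $i$. In that case (20), Lemma 6 and $mD(F_i\|F_j)\le nD(E_i\|E_j)-cn$ give

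$$(\mu_i-\mu_j)^2\lesssim W\Bigl\{\Gamma_i(F^m)+\frac{e^{mD(F_i\|F_j)}}{\pi_j}\Bigr\}\lesssim e^{-cn}W\,\Gamma_i(E^n).$$

Thus $\gamma_i^2/\Gamma_i(E^n)\lesssim e^{-cn}W$ for every $i$.

Take $b_1$ from Lemma 7. The statistic $b_0+b_1$ has means $\mu_i$ and average variance $\lesssim e^{-cn}W$. This is at most $W$ for all large $n$, uniformly in $\pi$ and $b'$.

2) If $f$ is the indicator of $i$, then $V_H(\pi,f)=\pi_i-\pi_i^2\Gamma_i(H)$. Theorem 1 therefore gives $\Gamma_i(E^n)\ge\Gamma_i(F^m)$ for every positive $\pi$.

For a positive probability vector $\lambda$ and positive numbers $p_j$, the Dirichlet integral is

$$\prod_jp_j^{-\lambda_j}=\int\Bigl(\sum_j\pi_jp_j\Bigr)^{-1}\mathrm{Dir}_\lambda(d\pi).$$

Integration gives $nG_{i,\lambda}(E)\ge mG_{i,\lambda}(F)$, and continuity extends this to every $\lambda$. This includes the Rényi orders in $(1,2]$.

Next, apply (9) with weights $1$ and $s$. It shows that $\sum_xH_iH_j/(H_i+sH_j)$ is no larger for $E^n$ than for $F^m$. For $0<\alpha<1$,

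$$\int_0^\infty\frac{pp'}{p+sp'}\,s^{\alpha-1}ds=p^\alpha p'^{\,1-\alpha}\int_0^\infty\frac{s^{\alpha-1}}{1+s}\,ds.$$

Integration gives $nD_\alpha(E_i\|E_j)\ge mD_\alpha(F_i\|F_j)$. The order $1$ follows by continuity. $\Box$

## 5. Examples and discussions

**Example 1 (missing observations).** Let $F$ report an observation from $E$ with probability $\gamma\in(0,1)$, and a blank otherwise. With $w=(\alpha-1)D_\alpha(E_\theta\|E_{\theta'})$, the ratio in (2) is

$$\frac{w}{\log(1-\gamma+\gamma e^w)}.$$

It decreases in $w$, because the denominator is increasing, convex and zero at $0$. Therefore

$$\rho=\frac{\bar D}{\log(1-\gamma+\gamma e^{\bar D})},\qquad\bar D=\max_{\theta,\theta'}D_2(E_\theta\|E_{\theta'}).$$

Take the Bernoulli model with $\Theta=[1/4,3/4]$ and $\gamma=1/2$. Then

$$\rho=\frac{\log(7/3)}{\log(5/3)}=1.658\ldots$$

For large $n$, a complete sample of size $n$ dominates an incomplete sample of size $\lfloor1.65n\rfloor$, but not one of size $\lfloor1.66n\rfloor$. Fisher information would suggest the factor $2$.

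Simulation allows only the factor $1$. Indeed, if $m>n$, there are $\pi$ and $f$ with $\int f\theta^l\,d\pi=0$ for $0\le l\le n$ and $\int f\theta^m\,d\pi\ne0$. By (3), $V_{E^n}(\pi,f)>V_{F^m}(\pi,f)$. So dominance for all tasks fails, and Blackwell dominance fails with it. Theorem 2 therefore cannot be extended to all tasks at once.

For the two-point space $\Theta=\{1/4,3/4\}$, the threshold for all tasks is $\rho^*=1.658\ldots$ by Theorem 3. Blackwell dominance still fails whenever $m>n$, since the largest likelihood ratios are $3^n$ and $3^m$. $\Box$

**Example 2 (the two thresholds differ).** Let $\Theta=\{1,2,3\}$ and $0<s<1$. For $\chi=\pm1$, define an experiment by the densities $(1+s\xi_i)/4$, $i\in\Theta$, on the four points $\xi\in\{-1,1\}^3$ with $\xi_1\xi_2\xi_3=\chi$. Let $E$ correspond to $\chi=-1$ and $F$ to $\chi=1$.

On each pair of parameter values the two experiments agree up to relabeling, so $\rho=1$. Write $(1+s\xi_i)^{-1/2}=a-b\xi_i$, where $b>0$. For $\lambda=(0,\frac12,\frac12)$,

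$$\exp G_{1,\lambda}=(1+s^2)a^2+2sb^2\chi.$$

Hence $\rho^*<1$. If $\rho^*<r<1$, then $E^n$ eventually dominates $F^{\lfloor rn\rfloor}$ for each fixed injective experiment $U$. Nevertheless, at every large $n$ it fails to do so for some task. $\Box$

The orders in (2) have a direct meaning. Orders below one govern the confusion between parameter values that the data can separate. Orders above one govern the small gain from a parameter value whose prior weight is too low for it to be detected in a typical sample. The risk is locally quadratic, so this gain is the square of a small posterior probability. This is why the range ends at two.

Latent information priors depend on what is predicted. Under the assumptions of Theorem 2, the rate at which one kind of data can replace another does not. Below that rate, the conditional mutual information is ordered at every prior and for every horizon, and so are the minimax risks. We do not claim that $\rho$ is the threshold for the minimax risks alone.

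The proofs use positivity of the densities, so they do not cover models that reach the boundary of the simplex. They give no explicit value of $n_0$, and they leave the critical ratios $r=\rho$ and $r=\rho^*$ undecided.
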